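# A Discount Hierarchy for Reward Based Control Synthesis under Linear Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear temporal logic (LTL) specifications can be met in a Markov decision process (MDP) by maximizing a discounted reward placed on a finite automaton. Sadigh et al. conjectured that suitable weights always give a policy of maximal satisfaction probability, and asked for the fragment of LTL on which this holds. We prove that this fragment is exactly the class of obligation properties. For satisfaction with probability one, it is exactly the class of persistence properties. Both results are the first level of a hierarchy. The least number of distinct discount factors that a specification needs equals its Wagner chain length, and about half as many are needed for probability one. With fewer factors, we compute the exact fraction of the optimum that can be guaranteed. The lower bounds hold for automata of any size and for weights chosen with full knowledge of the MDP. We also find the exact numbers for nondeterministic automata, in MDPs and in stochastic games. Finally, we show that the conjecture becomes true for all of LTL, with one discount factor, if the utility is clipped and the controller may switch Rabin pairs.

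## I. Introduction

Reinforcement learning is a common way to control an unknown MDP subject to an LTL specification. The usual method runs a finite automaton on the labels of the MDP, attaches rewards to the automaton, and maximizes discounted utility in the product. Sadigh et al. [1] introduced this method with a deterministic Rabin automaton, two weights and one discount factor. They stated that it achieves probability one whenever that is possible, and conjectured that appropriate weights maximize the probability in general. Should the conjecture fail, they asked for the fragments of LTL on which it holds.

Hahn et al. [2] gave counterexamples to the statement in [1] for its particular weights. Later methods obtain correctness by discounting, or randomly terminating, at different rates in different parts of the automaton. Two rates suffice with limit-deterministic automata [2], [3]. Three are used for one Rabin pair [4], and one per priority for parity automata [5], [6], in line with earlier limit theorems for multiple discounts [7], [8]. With a constant discount, Oura et al. [9] guarantee only a positive probability of satisfaction.

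Less is known about what is necessary. Alur et al. [10, Theorem 3] show that no deterministic automaton with fixed rewards captures $\mathbf{GF}b$ under the average criterion. Hahn et al. [11] show that Rabin conditions have no faithful rewards without additional memory. These results leave open whether a larger automaton, with weights tuned to the MDP, could work with one discount factor or with some fixed number of them. Le et al. [12] avoid the question by using a reward machine that records the transitions of the MDP. We keep the setting of [1], where the automaton sees only labels.

We answer the question for every specification $\phi$, in terms of two integers that go back to Wagner [13]. The integer $m(\phi)$ is the length of a longest chain of behaviors that alternately satisfy and violate $\phi$. The integer $r(\phi)$ counts only the changes from violation to satisfaction, so $2r\le m\le 2r+2$. The least number of discount factors is:

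| Automaton | System | Maximal probability | Probability one |
|---|---|---|---|
| deterministic | MDP | $m$ | $r+1$ |
| nondeterministic | MDP | $\min(r+1,2)$ | $\min(r+1,2)$ |
| nondeterministic | game | $r+1$ | $r+1$ |

The upper bounds $m$ and $2$ follow from the constructions cited above. To our knowledge, the upper bounds $r+1$ and the general lower bounds are new, as is the exact loss incurred with too few factors. The obstruction comes from the linearity of expected utility, and we remove it by a small nonlinear change to the learning update.

Section II fixes notation. Section III states the results and gives the learning algorithm. Section IV applies them to the specifications of [1], and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries

Let $\Pi$ be a finite set of atomic propositions and $\Sigma=2^\Pi$. A specification $\phi$ is an LTL formula, with $\mathbf G$ for "always" and $\mathbf F$ for "eventually". All results also hold for $\omega$-regular subsets of $\Sigma^\omega$.

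**Definition 1.** A *labeled MDP* $\mathcal M$ has a finite state set $S$, an initial state $s_0$, finitely many actions at each state, transition probabilities $P(s,a,s')$, and a labeling $L:S\to\Sigma$. In a *game*, the environment answers each action with one of finitely many replies, and the transition probabilities also depend on the reply.

We write $\Pr_\pi(\phi)$ for the probability that $L(s_0)L(s_1)\dots$ satisfies $\phi$ under the policy $\pi$. In a game we take the infimum over strategies of the environment. The supremum over $\pi$ is $\Pr_{\max}(\phi)$.

**Definition 2.** An *automaton* has a finite state set $Q$, an initial state $q_0$, and nonempty successor sets $\delta(q,\sigma)\subseteq Q$. It is *deterministic* if these are singletons. Its *edges* are the triples $(q,\sigma,q')$ with $q'\in\delta(q,\sigma)$. Its *product* with $\mathcal M$ has state set $S\times Q$ and starts at $(s_0,q_0)$. At $(s,q)$ the controller chooses an action and an edge $(q,L(s),q')$. The next state is $(s',q')$, where $s'$ is drawn as in $\mathcal M$. A *stationary policy* makes one fixed choice at each product state.

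A Rabin condition $\{(G_i,B_i)\}_{i=1}^{n_F}$ accepts a run if, for some $i$, the run visits $G_i$ infinitely often and $B_i$ finitely often. A parity condition gives each state an integer priority and accepts if the largest recurring priority is even. We use three standard facts.

- **(F1)** Every $\phi$ is recognized by a deterministic Rabin automaton and by a deterministic parity automaton [14], [15].
- **(F2)** In a finite MDP with a Rabin objective, and in a finite game with a parity objective, some stationary policy is optimal from every state. In the latter case the environment has a stationary best response to each stationary policy [14], [16].
- **(F3)** Every $\phi$ has a nondeterministic Büchi automaton such that, in its product with any MDP, some stationary policy produces an accepting run with probability $\Pr_{\max}(\phi)$ [2, Theorem 2].

**Definition 3.** A *chain* of length $n$ for $\phi$ consists of words $u\in\Sigma^*$ and $v_1,\dots,v_n\in\Sigma^+$, and alternating *signs* $\chi_1,\dots,\chi_n\in\{0,1\}$, such that for every sequence $i_1,i_2,\dots$ in $\{1,\dots,n\}$,
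$$u\,v_{i_1}v_{i_2}\cdots\models\phi\iff \chi_j=1\ \text{ for } j=\limsup_t i_t .$$
Level $j$ is *accepting* if $\chi_j=1$. Let $m(\phi)$ be the largest length of a chain. Let $r(\phi)$ be the largest number of accepting levels $j\ge2$ in a chain.

Both numbers are finite, and their lowest values describe two classes of the Manna–Pnueli hierarchy [13], [17]. We have $m(\phi)=1$ exactly for the *obligation* properties, the Boolean combinations of safety properties. We have $r(\phi)=0$ exactly for the *persistence* properties, which are recognized by a deterministic automaton that must eventually stay in a given set of states.

## III. The Limits of Synthesis through Reward Maximization

### A. Problem Formulation

**Definition 4.** A *weighting* gives each edge $e$ of an automaton a reward $W(e)\in\mathbb R$ and a discount factor $\gamma(e)\in(0,1)$. It has *order* $k$ if $\gamma$ takes at most $k$ values. If $e_0,e_1,\dots$ are the edges taken, the *utility* of a policy is
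$$U_\pi=\mathbb E_\pi\sum_{t\ge0}\gamma(e_0)\cdots\gamma(e_{t-1})\,W(e_t),$$
minimized over the environment in a game. An *optimal policy* is a stationary policy that maximizes the utility at every product state.

The optimal policies are exactly those that choose a maximizer in the Bellman equation at every state [18]. Terminating a training episode with probability $1-\zeta$ on an edge, as in [2], amounts to multiplying its discount factor by $\zeta$.

**Definition 5.** Let $c\in[0,1]$. We say that $k$ factors *guarantee* $c$ for $\phi$ if there is an automaton with the following property: for every $\mathcal M$, there is a weighting of order $k$ all of whose optimal policies satisfy
$$\Pr\nolimits_\pi(\phi)\ge c\,\Pr\nolimits_{\max}(\phi).$$
If $c=1$, then $k$ factors *suffice for maximal satisfaction*. They *suffice for almost sure satisfaction* if the same holds with $c=1$ when $\mathcal M$ is restricted to $\Pr_{\max}(\phi)=1$.

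The automaton may have any size and need not recognize $\phi$. The weighting may depend on the transition probabilities. As in [1], the requirement concerns all optimal policies, since otherwise $W=0$ would meet it. In this subsection automata are deterministic and $\mathcal M$ is an MDP.

**Theorem 1.** *For every $\phi$ and $k\ge1$:*

*(a) $k$ factors suffice for maximal satisfaction if and only if $k\ge m(\phi)$.*

*(b) $k$ factors suffice for almost sure satisfaction if and only if $k\ge r(\phi)+1$.*

*In the positive cases, rewards and discounts on the states of any deterministic parity automaton for $\phi$ are enough.*

*Proof.* See Appendix B. The idea is that a rare occurrence of $v_j$ among many lower level words changes the truth of $\phi$. The utility responds as it would to a small chance of $v_j^\omega$, unless $v_j$ is discounted more heavily than all the lower words. For probability one, a large penalty can take the place of every second discount factor. ∎

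The case $k=1$ answers the question of [1].

**Corollary 1.** *The conjecture of [1] holds for $\phi$, with some Rabin automaton for $\phi$, if and only if $\phi$ is an obligation property. The conclusion of [1, Theorem 1] holds for $\phi$, with some Rabin automaton for $\phi$, if and only if $\phi$ is a persistence property.*

We next measure the loss when factors are scarce. The *price* of an accepting level $j$ in a chain of length $n$ is the number of its neighbors $j\pm1$ in $\{1,\dots,n\}$. A set $I$ of accepting levels is *affordable* if its total price is at most $k-1$. Put
$$\beta_k(\chi)=\min_{p}\ \max_{I\text{ affordable}}\ p(I),$$
where $p$ ranges over probability distributions on the accepting levels. If there is no accepting level, put $\beta_k(\chi)=1$.

**Theorem 2.** *The largest $c$ that $k$ factors guarantee for $\phi$ is $\rho_k(\phi)=\min_\chi\beta_k(\chi)$, where $\chi$ ranges over the sign sequences of the chains for $\phi$.*

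*Proof.* See Appendix B. ∎

In particular, $\rho_1(\phi)=0$ for every $\phi$ that is not an obligation property. One discount factor is therefore either exact or gives no guarantee at all.

### B. Nondeterministic Automata and Games

We now allow nondeterministic automata in Definition 5. This includes the limit-deterministic automata of [2].

**Theorem 3.** *With nondeterministic automata:*

*(a) In MDPs, two factors suffice for maximal satisfaction of any $\phi$. One suffices if $\phi$ is a persistence property.*

*(b) Suppose $\phi$ is not a persistence property. For every automaton and every $\eta>0$, there is an MDP with $\Pr_{\max}(\phi)=1$ in which every weighting of order one has an optimal policy with $\Pr_\pi(\phi)\le\eta$.*

*(c) In games, $k$ factors suffice for maximal satisfaction if and only if $k\ge r(\phi)+1$. The same holds for almost sure satisfaction.*

*Proof.* See Appendix C. The first sentence of (a) is due to [2], [3]. The upper bound in (c) uses the weighting of Theorem 1(b) and lets the controller give up when the specification is lost. ∎

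Thus the hierarchy collapses to two levels in MDPs but remains infinite in games. Part (c) also roughly halves the number of rates used for games in [5], [6].

### C. Synthesis through Clipped Reinforcement Learning

We return to a deterministic Rabin automaton for $\phi$ and to the weights of [1]. An *extended state* $z=(s,q,i)$ includes the index of a Rabin pair, initially $1$. An *extended action* $\alpha=(a,i')$ also chooses the next index. The reward is
$$W(z,\alpha)=\begin{cases}w_B&\text{if } q\in B_i\text{ or } i'\ne i,\\ w_G&\text{if } q\in G_i\setminus B_i\text{ and } i'=i,\\ 0&\text{otherwise.}\end{cases}$$
For one pair this is the Rabin weighted product of [1]. Let $\operatorname{clip}(x)=\min(1,\max(0,x))$, and consider the equation
$$T(z,\alpha)=W(z,\alpha)+\gamma\sum_{z'}P(z,\alpha,z')\operatorname{clip}\Big(\max_{\alpha'}T(z',\alpha')\Big).\tag{1}$$
Its right side is a $\gamma$-contraction in the maximum norm, so it has a unique solution. Truncation inside a discounted update has been used before for safety [19]. Here it is applied on both sides, in order to handle recurrence and persistence together.

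> **Algorithm 1: Clipped Q-learning**
>
> **Input:** an observed transition $(s,a,s')$ of $\mathcal M$.
>
> **Persistent values:** a table $T$ and counts $N(s,a)$, initially zero.
>
> 1. Increase $N(s,a)$ by one.
> 2. For all $q,i,i'$ simultaneously, put $z=(s,q,i)$, $\alpha=(a,i')$, $z'=(s',\delta(q,L(s)),i')$, and
> $$T(z,\alpha)\leftarrow T(z,\alpha)+\frac{W(z,\alpha)+\gamma\operatorname{clip}(\max_{\alpha'}T(z',\alpha'))-T(z,\alpha)}{N(s,a)}.$$
>
> **Output:** a stationary policy that is greedy for $T$.

As in [1], one observation updates the entries of all automaton states.

**Theorem 4.** *Let $w_B=-\varepsilon$, $w_G=\varepsilon^2$ and $\gamma=1-\varepsilon^3$. For every MDP and every $\phi$, the following holds for all sufficiently small $\varepsilon>0$. Every stationary policy that is greedy for the solution of (1) satisfies $\phi$ with maximal probability. If every state–action pair of $\mathcal M$ is tried infinitely often, then almost surely all but finitely many outputs of Algorithm 1 are such policies.*

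*Proof.* See Appendix D. Clipping from above makes all accepting recurrent classes equally attractive, however rarely they pay. Clipping from below does the same for the rejecting ones. ∎

The threshold for $\varepsilon$ depends on the MDP, as the weights in the conjecture may.

## IV. Case Studies

The following statements concern the worst case over MDPs. They do not contradict the simulations in [1]. We use the fact, proved in Proposition 3, that a chain forces strictly increasing priorities of the corresponding parities in any deterministic parity automaton for $\phi$.

### A. Surveillance in a Grid World

The first specification of [1] is $\mathbf{GF}A\wedge\mathbf{GF}B\wedge\mathbf G\neg C$. The words $v_1=\emptyset$ (one letter) and $v_2=\{A\}\{B\}$ form a chain with signs $0,1$. The priorities $1,2$ suffice, so $m=2$ and $r=1$.

Two discount factors are therefore necessary and sufficient. With one, every automaton has an MDP on which success can be made certain, yet every weighting has an optimal policy that fails with probability at least $0.99$.

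### B. Signal Control in a Traffic Network

The second specification has the form $\mathbf{FG}a\wedge\mathbf{GF}b\wedge\mathbf{GF}c\wedge\psi$, where $\psi$ is a minimum green time. Keep the signal constant, so that $\psi$ holds. The letters $\{a\}$, $\{a,b,c\}$, $\emptyset$ then form a chain with signs $0,1,0$. The priorities $1,2,3$ suffice, so $m=3$ and $r=1$.

With deterministic automata, two factors achieve probability one whenever that is possible. Without that premise they guarantee nothing, since the only accepting level has price two and so $\rho_2=0$. The three factors of [4] are thus optimal for deterministic automata.

### C. Several Rabin Pairs

Let $\phi_n=\bigvee_{i=1}^n(\mathbf{GF}g_i\wedge\mathbf{FG}\neg b_i)$. The letters $\emptyset$, $\{g_1\}$, $\{g_1,b_1\}$, $\{g_1,b_1,g_2\},\dots$ form a chain of length $2n+1$ with $n$ accepting levels, each of price two.

No chain has more accepting levels. Indeed, the words $u(v_1\cdots v_j)^\omega$ have growing sets of recurring letters, so a disjunct that turns false as $j$ grows stays false. Hence
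$$m(\phi_n)=2n+1,\qquad r(\phi_n)=n,\qquad \rho_k(\phi_n)=\min\Big(1,\ \frac1n\Big\lfloor \frac{k-1}{2}\Big\rfloor\Big).$$
No fixed number of discount factors handles all of LTL with deterministic automata, even approximately.

## V. Conclusion

We have determined how many discount factors a specification needs when rewards are placed on a finite automaton over its labels. With deterministic automata, one factor gives maximal probability exactly for obligation properties, and probability one exactly for persistence properties. Clipping the utility and allowing a change of pair make the original Rabin weights correct for every specification.

Two quantitative questions remain. One is the analogue of Theorem 2 for nondeterministic automata in games. The other is the best probability that $2\le k\le r(\phi)$ factors can guarantee when probability one is achievable.

## Appendix

### A. Auxiliary Propositions

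Fix a deterministic parity automaton for $\phi$ whose states are all reachable. A *loop* is the set of states of a nonempty closed walk. Its sign is $1$ if its largest priority is even and $0$ otherwise. A *component* is a maximal loop. The following normal form is standard [13], and our proof uses the decomposition of [20].

**Proposition 1.** *Each component $K$ has a map $\ell:K\to\{1,\dots,n_K\}$ and signs $\chi^K_1,\dots,\chi^K_{n_K}$ that are the signs of a chain for $\phi$, such that every loop $C\subseteq K$ has sign $\chi^K_{\max\ell(C)}$.*

*Proof.* Build a tree with root $K$, where the children of a node are its maximal subloops of the opposite sign. The union of two intersecting loops of equal sign is a loop of that sign, so the children of a node are disjoint.

Let $n_K$ be the number of nodes on a longest branch. Give the root level $n_K$ and each child one level less than its parent. Let $\chi^K_j$ be the sign of the nodes of level $j$, and let $\ell(q)$ be the level of the smallest node containing $q$.

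Take a longest branch $C_1\subset\dots\subset C_{n_K}$ and a state $q\in C_1$. Let $u$ lead to $q$, and let $v_j$ label a closed walk from $q$ with state set $C_j$. These words form a chain with signs $\chi^K$.

Now let $C\subseteq K$ be a loop and $C^\circ$ the smallest node containing it. Then $C$ has the sign of $C^\circ$, since it lies in no child. If the children of $C^\circ$ covered $C$, the union of those meeting $C$ would be a loop of their common sign. By maximality it would be a single child, a contradiction. So $\max\ell(C)$ is the level of $C^\circ$. ∎

Write $\chi(q)=\chi^K_{\ell(q)}$ for $q\in K$. For a state in no loop put $\ell(q)=1$ and $\chi(q)=0$.

**Proposition 2.** *Consider a finite Markov chain with a fixed initial state and integers $d(x)\ge1$. For $0<\varepsilon\le\frac12$, stop the run with probability $\varepsilon^{d(x)}$ at each visit to $x$. Let $\kappa(x)$ be the probability of stopping at $x$. The utility for*
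$$\gamma(x)=1-\varepsilon^{d(x)},\qquad W(x)=\varepsilon^{d(x)}f(x)\tag{2}$$
*equals $\sum_x\kappa(x)f(x)$. Call a recurrent state dominant if it minimizes $d$ in its class. As $\varepsilon\to0$:*

1. *$\kappa(x)=O(\varepsilon)$ if $x$ is not dominant.*
2. *The dominant states of a recurrent class $C$ have total mass $\Pr(\text{reach }C)+O(\varepsilon)$.*
3. *If $C$ is reachable, the mass of each dominant state of $C$ is bounded away from zero.*

*Proof.* Let $N(x)$ be the expected number of visits to $x$ up to and including the stop. Then $\kappa(x)=\varepsilon^{d(x)}N(x)$, and the utility is $\sum_xN(x)W(x)$.

For transient $x$ we have $N(x)=O(1)$. So the run stops before entering a recurrent class with probability $O(\varepsilon)$. It stops eventually with probability one, so $\kappa(C)=\Pr(\text{reach }C)+O(\varepsilon)$.

Also $N(y)\ge\frac12N(x)P(x,y)$ for all $x,y$. Hence the values of $N$ on a recurrent class agree up to factors bounded independently of $\varepsilon$. If $x,y\in C$ and $y$ is dominant, then $\kappa(x)$ is within such a factor of $\varepsilon^{d(x)-d(y)}\kappa(y)$. All three claims follow. ∎

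**Proposition 3.** *Given a deterministic automaton and a chain, there is a chain with the same signs such that $|u|\ge2$ and every $v_j$ leads from the state $q=\delta(q_0,u)$ back to $q$. If the automaton is a parity automaton for $\phi$, the largest priorities on the closed walks $v_1\cdots v_j$ increase strictly with $j$ and are even exactly when $\chi_j=1$.*

*Proof.* Consider the graph on $Q$ with an edge of color $i$ from each state $p$ to $\delta(p,v_i)$. Let $D_n$ be a bottom strongly connected component reachable from $\delta(q_0,u)$. For $j=n-1,\dots,1$, let $D_j\subseteq D_{j+1}$ be a bottom strongly connected component for the colors at most $j$. Choose $q\in D_1$.

Extend $u$ by chain words so that it leads to $q$. Extend each $v_j$ by chain words of level at most $j$ so that it returns to $q$, which is possible inside $D_j$. Finally, append two copies of the new $v_1$ to $u$. These changes preserve Definition 3.

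For the last claim, the largest priorities are nondecreasing in $j$, and $u(v_1\cdots v_j)^\omega$ is accepted exactly when $\chi_j=1$. ∎

### B. Proof of Theorems 1 and 2

The prices in a chain of length $n$ sum to $n-1$. So $\rho_k(\phi)=1$ if and only if $k\ge m(\phi)$, and Theorem 1(a) follows from Theorem 2.

**Sufficiency in Theorem 2.** Use the parity automaton of Proposition 1. By (F2), some stationary policy $\pi^\circ$ on the product attains $\Pr_{\max}(\phi)$. Let $p_{K,j}$ be its probability of ending in $K$ with largest recurring level $j$. For each $K$ choose an affordable set $I_K$ with
$$\sum_{j\in I_K}p_{K,j}\ \ge\ \rho_k(\phi)\sum_{j:\ \chi^K_j=1}p_{K,j}.$$
If the set of all accepting levels is affordable, choose that set. Let $E$ be the event that the run ends in some $K$ with largest recurring level in $I_K$. Then $E$ implies $\phi$, and $\Pr_{\pi^\circ}(E)\ge\rho_k(\phi)\Pr_{\max}(\phi)$.

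Split $\{1,\dots,n_K\}$ into maximal intervals on which membership in $I_K$ is constant. Their number is one more than the price of $I_K$, hence at most $k$. If $\ell(q)$ lies in the $b$-th interval from the bottom, put $d(q)=k+1-b$. Put $f(q)=1$ if $\ell(q)\in I_K$ and $f(q)=0$ otherwise. For states in no loop put $d=k$ and $f=0$.

The weighting (2) has order $k$. By Proposition 2, every stationary policy has $U_\pi=\Pr_\pi(E)+O(\varepsilon)$ at the initial state. There are finitely many stationary policies. So for small $\varepsilon$, every optimal policy has $\Pr_\pi(E)\ge\Pr_{\pi^\circ}(E)$.

**Sufficiency in Theorem 1(b).** Let $r=r(\phi)$. Let $a(q)\le r$ be the number of accepting levels $j$ of the component of $q$ with $2\le j\le\ell(q)$, and put $a(q)=0$ outside the components. Use (2) with
$$d(q)=r+1-a(q),\qquad f(q)=\begin{cases}1&\text{if }\chi(q)=1,\\-\varepsilon^{-1/2}&\text{if }\chi(q)=0.\end{cases}\tag{3}$$
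This weighting has order $r+1$. Consider a recurrent class under a stationary policy, with largest level $j$.

If the class is accepting, each of its states of lower level has a strictly larger $d$. So all its dominant states have $f=1$. If the class is rejecting, its states of level $j$ are dominant and have $f=-\varepsilon^{-1/2}$.

By Proposition 2, $U_\pi=1+O(\sqrt\varepsilon)$ if $\Pr_\pi(\phi)=1$, and $U_\pi\to-\infty$ otherwise. The claim follows from (F2) and the finiteness of the set of stationary policies.

**Necessity.** The construction develops the comparison of a slow cycle with a risky fast one in [2, Example 2] and [10, Theorem 3]. Here a single MDP must defeat all weightings at once.

Fix any deterministic automaton, a chain as in Proposition 3, and $0<\eta<\frac12$. Choose an integer $N\ge\max_j|v_j|/\eta$ and put
$$z_1=v_1,\qquad z_j=z_{j-1}^N\,v_j .$$
Both $uz_j^\omega$ and $uv_j^\omega$ satisfy $\phi$ exactly when $\chi_j=1$.

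Now take any weighting of order $k$. For a word $x$ leading from $q$ to $q$, define:

- $\Gamma(x)$, the product of the discount factors along $x$;
- $e(x)$, the largest value of $1-\gamma$ along $x$;
- $V(x)$, the utility of $x^\omega$ read from $q$.

Then $e(x)\le1-\Gamma(x)\le|x|\,e(x)$. The sequence $e(z_j)$ is nondecreasing. Say that there is a *jump at $j$* if $j\ge2$ and $e(z_j)>e(z_{j-1})$. There are at most $k-1$ jumps.

**Proposition 4.** *If $j\ge2$ and there is no jump at $j$, then for some $\lambda\in[0,\eta]$,*
$$V(z_j)=(1-\lambda)V(z_{j-1})+\lambda V(v_j).$$

*Proof.* Put $g=\Gamma(z_{j-1})$ and $h=\Gamma(v_j)$. Reading one copy of $z_j$ gives
$$V(z_j)=(1-g^N)V(z_{j-1})+g^N(1-h)V(v_j)+g^Nh\,V(z_j).$$
So the identity holds with $\lambda=g^N(1-h)/(1-g^Nh)$. Without a jump, $e(v_j)\le e(z_{j-1})$, and therefore $1-h\le|v_j|(1-g)$. Also $1-g^Nh\ge1-g^N\ge Ng^N(1-g)$. Hence $\lambda\le|v_j|/N\le\eta$. ∎

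A *lottery* is a finite distribution over words $ux^\omega$. Write $[x]$ for the lottery that yields $ux^\omega$ surely, and extend $V$ linearly to lotteries. Each accepting level $j$ has one *good* lottery,
$$\Lambda_j=\begin{cases}(1-\eta)[z_j]+\eta[v_{j+1}]&\text{if } j<n,\\ [z_n]&\text{if } j=n,\end{cases}$$
and the following *bad* lotteries:

- If $j\ge2$, the two lotteries obtained from $\Lambda_j$ by replacing $[z_j]$ with $[z_{j-1}]$ or with $(1-\eta)[z_{j-1}]+\eta[v_j]$.
- If $j<n$, the lotteries $[z_{j+1}]$ and $[v_{j+1}]$.

Good lotteries satisfy $\phi$ with probability at least $1-\eta$, and bad ones with probability at most $\eta$.

Let $p$ attain the minimum in $\beta_k(\chi)$. The initial state of the MDP is labeled with the first letter of $u$. It moves with probability $p(j)$ to a state $s^j$ labeled with the second letter. The actions at $s^j$ are the lotteries of level $j$. Each outcome leads to a deterministic path and cycle that emit the rest of the word. This finite MDP does not depend on the weighting, and $\Pr_{\max}(\phi)\ge1-\eta$.

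The utility of a lottery at $s^j$ is an increasing affine function of its value $V$. A bad lottery is optimal in each of two cases.

**Case 1: $j\ge2$ and there is no jump at $j$.** By Proposition 4, $V(z_j)$ is a convex combination of $V(z_{j-1})$ and $(1-\eta)V(z_{j-1})+\eta V(v_j)$. So one of the first two bad lotteries has value at least $V(\Lambda_j)$.

**Case 2: $j<n$ and there is no jump at $j+1$.** Take $\lambda$ from Proposition 4 at $j+1$, and put $t=(1-\eta)/(1-\lambda)\in(0,1]$. Then
$$V(\Lambda_j)=tV(z_{j+1})+(1-t)V(v_{j+1}).$$
So one of the last two bad lotteries has value at least $V(\Lambda_j)$.

Let $I$ be the set of accepting levels to which neither case applies. Each level of $I$ accounts for as many jumps as its price. Different levels account for different jumps, because accepting levels are not adjacent. So $I$ is affordable.

Some optimal policy takes a bad lottery at every accepting level outside $I$. For this policy,
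$$\Pr\nolimits_\pi(\phi)\le p(I)+\eta\le\beta_k(\chi)+\eta .$$
Letting $\eta\to0$ shows that no automaton guarantees more than $\beta_k(\chi)$. This proves Theorem 2.

For Theorem 1(b), suppose $k\le r(\phi)$. Take a chain with $r(\phi)$ accepting levels $j\ge2$, and let $p$ be uniform on these levels. Use $\Lambda_j=[z_j]$ and only the first two bad lotteries. Now $\Pr_{\max}(\phi)=1$. There are fewer than $r(\phi)$ jumps, so Case 1 applies at one of these levels. Some optimal policy therefore has $\Pr_\pi(\phi)<1$. ∎

*Remark.* These lower bounds also hold if the factor $1$ is allowed as one of the $k$ values, provided the utility series converges absolutely on every word. An undiscounted closed walk at $q$ then carries only zero rewards. If $v_j$ is such a walk, Proposition 4 holds with $\lambda=0$. Otherwise its proof is unchanged.

**Proof of Corollary 1.** Every weighting in [1] has order one, which gives necessity.

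Conversely, let $r(\phi)=0$. The sign sequences in Proposition 1 are then $(0)$, $(1)$ or $(1,0)$. So the single Rabin pair $G=\{\chi=1\}$, $B=\{\chi=0\}$ recognizes $\phi$. Both weightings constructed above for $k=1$ have constant discount $1-\varepsilon$, one reward on $G$, and a smaller reward on $B$. Under a constant discount, an increasing affine change of the rewards preserves the optimal policies. So any $w_G>0>w_B$ may be used. ∎

### C. Proof of Theorem 3

**Sufficiency in (c).** Add a sink $\bot$ to the parity automaton, with an edge to it from every state on every letter. Taking such an edge is called *quitting*. Use (3), with $d(\bot)=1$ and $f(\bot)=0$. The order is still $r+1$.

For a stationary policy $\pi$ and a stationary strategy $\tau$ of the environment, let $p(\pi,\tau)$ be the probability of never quitting and satisfying $\phi$. As in Appendix B, $U_{\pi,\tau}\to-\infty$ if a rejecting recurrent class outside the sink is reachable. Otherwise
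$$U_{\pi,\tau}=p(\pi,\tau)+O(\sqrt\varepsilon).$$

Let $\mathrm{val}$ be the value function of the parity game without the sink, and let $\pi^\circ$ be stationary and optimal from every state. Let $\pi'$ quit where $\mathrm{val}=0$ and follow $\pi^\circ$ elsewhere. Put $\mathrm{val}=0$ in the sink.

Under $\pi'$ and any stationary $\tau$, the value along the run is a submartingale in $[0,1]$. So the probability of never quitting is at least $\Pr_{\max}(\phi)$. On a recurrent class outside the sink, $\pi'=\pi^\circ$ and $\mathrm{val}>0$, so the class is accepting. Thus $U_{\pi',\tau}\ge\Pr_{\max}(\phi)-O(\sqrt\varepsilon)$ for all stationary $\tau$.

The same bound then holds for every optimal policy $\pi$. There are finitely many stationary pairs, so for small $\varepsilon$ we get $p(\pi,\tau)\ge\Pr_{\max}(\phi)$ for all stationary $\tau$. The event defining $p$ is a parity condition. By (F2), the inequality holds against every strategy of the environment.

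**Part (a).** The persistence case is the preceding argument with $r=0$. In general, take the automaton of (F3), completed by a rejecting sink. Use (2) with $(d,f)=(1,1)$ on accepting edges and $(d,f)=(2,0)$ on the others.

By Proposition 2, the utility of each stationary policy tends to its probability of producing an accepting run. For small $\varepsilon$, every optimal policy makes this probability $\Pr_{\max}(\phi)$. An accepting run implies $\phi$.

**Part (b).** There is a chain $u,v_1,v_2$ with signs $0,1$. By taking powers and extending $u$, assume that $|v_1|=|v_2|$ and that $u$ is nonempty. We may also assume $\eta=1/J$ for an integer $J$. Put $n=|Q|$ and $N=Jn$.

Identify a sequence over $\{1,2\}$ with the word $uv_{i_1}v_{i_2}\cdots$. Call a sequence *short* if it has the form $xy^\omega$ with $|xy|\le n$. Such a sequence is accepting exactly when $y$ contains $2$.

The initial state of the MDP is labeled with the first letter of $u$ and offers lotteries as in Appendix B. The good lottery yields $(1^N2)^\omega$ surely. A bad lottery yields a short rejecting sequence, either surely or with probability $1-\eta$. In the latter case the other outcome is a short accepting sequence. All such bad lotteries are offered.

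Fix a weighting with constant discount $\gamma$, and put $g=\gamma^{|v_1|}$. Take a best run of the automaton on the good word, and let $q$ be its state after $u$. Form a deterministic decision process on $Q$ with discount $g$. Its actions of color $i$ are the runs of the automaton on $v_i$, with their discounted rewards. The rest of the best run is a path from $q$ in this process.

Consider the vector of discounted action counts of this path. Every linear function of such vectors is maximized by a stationary policy. By separation, the vector is therefore a convex combination of the vectors of stationary policies. Each stationary policy produces a short color sequence.

Let $\lambda$ be the total weight of the accepting ones. The good path has discounted count of color $2$ at most $\sum_{t\ge1}g^{tN}$. A short accepting sequence has a $2$ in each block of positions $(t-1)n,\dots,tn-1$. So its count is at least
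$$\sum_{t\ge1}g^{tn}\ge J\sum_{t\ge1}g^{tN}.$$
Hence $\lambda\le\eta$.

Let $V_0$ and $V_1$ be the best rewards of paths from $q$ with short rejecting and short accepting sequences, respectively. The good path earns at most
$$(1-\lambda)V_0+\lambda V_1\le\max\{V_0,\ (1-\eta)V_0+\eta V_1\}.$$
The controller can obtain the right side from a bad lottery, while following the same run on $u$. So a bad lottery is optimal at the initial state.

**Necessity in (c).** It is enough to treat almost sure satisfaction with $r=r(\phi)\ge1$. By deleting end levels, take a chain of length $n=2r$ whose accepting levels are the even ones. Fix any automaton.

*The game.* The *flower* has one node for each position of each $v_j$, labeled with the letter at that position. Within $v_j$, the successor of a node is the next position. The successors of a last position are the first positions of $v_1,\dots,v_n$. A *$j$-random move* takes the next position within a word, and at a last position starts one of $v_1,\dots,v_j$ uniformly at random.

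The game contains several copies of the flower:

- In the *free copy*, the controller chooses the successor.
- In *copy $i$*, for each odd $i$, all moves are $i$-random.
- In the *main copy*, the controller may stay or gamble. If it stays, the environment replies with an even $j$ and a $j$-random move is made. If it gambles, it names an odd $i$ and a successor node. With probability $1-\eta$, play moves to that node in the free copy. With probability $\eta$, it makes an $i$-random move into copy $i$.

Play emits $u$ and enters the main copy at the start of $v_1$.

If the controller always stays, the largest level seen infinitely often is almost surely the largest $j$ chosen infinitely often at last positions. This follows from the conditional Borel–Cantelli lemma. That level is even, so $\Pr_{\max}(\phi)=1$. In copy $i$, on the other hand, $\phi$ fails almost surely.

*The choice of $\eta$.* Let $X$ be the set of pairs of a flower node and an automaton state. A *rule* chooses an automaton edge at each $x\in X$. A rule together with $j$-random moves defines a Markov chain on $X$, and there are finitely many such chains. Let $H$ exceed by one the largest finite expected time to enter a set of states at a positive time, over all these chains, starting states and sets. Put $\eta=1/(2H^2)$. This does not depend on the weighting.

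*The regret inequality.* Suppose all optimal policies of some weighting satisfy $\phi$ almost surely. Choose an optimal policy $\pi$ that gambles wherever gambling is optimal. Let $Z\subseteq X$ be the set of states of the main copy reachable under $\pi$. Since a gamble risks failure, $\pi$ stays on $Z$. So gambling is strictly suboptimal on $Z$.

Fix the rule that $\pi$ uses in the main copy. It determines rewards $W(x)$, discounts $\gamma(x)$, and a chain $P_j$ on $X$ for each $j$. The set $Z$ is closed under every $P_j$. Let $V_j$ be the utility of $P_j$. Let $F$ be the optimal utility when this rule is kept and the successor nodes are chosen freely.

At $x\in Z$, the environment can hold $\pi$ to $V_j(x)$ for any even $j$. A gamble on $i$ earns at least $(1-\eta)F(x)+\eta V_i(x)$, because the controller can keep the same rule in the other copies. Writing $R_j=F-V_j$, we obtain
$$R_j(x)<\eta\,R_{j-1}(x)\qquad\text{for all } x\in Z\text{ and even } j.\tag{4}$$

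The regret $R_j$ is the expected discounted sum, under $P_j$, of
$$\Delta_j(x)=F(x)-W(x)-\gamma(x)\sum_yP_j(x,y)F(y).$$
Each possible successor $y$ has $F(x)-W(x)-\gamma(x)F(y)\ge0$, and $P_{j-1}\le2P_j$ entrywise. Therefore $0\le\Delta_{j-1}\le2\Delta_j$.

For $D\subseteq X$ put $e(D)=\max_{x\in D}(1-\gamma(x))$.

**Proposition 5.** *Let $j$ be even, and let $D\subseteq Z$ be a recurrent class of $P_j$. Then $D$ contains a recurrent class $D'$ of $P_{j-1}$ with $e(D')<e(D)$.*

*Proof.* Put $e=e(D)$. Let $x\in D$ maximize $\Delta_j$ on $D$, with value $\Delta$. Let $\theta$ be the return time to $x$ under $P_j$. Counting only the visits to $x$ gives
$$R_j(x)\ \ge\ \frac{\Delta}{1-\mathbb E(1-e)^{\theta}}\ \ge\ \frac{\Delta}{eH}.$$

The set $D$ is closed under $P_{j-1}$. If the proposition fails, every recurrent class of $P_{j-1}$ in $D$ contains a state with $1-\gamma=e$. Cut the run of $P_{j-1}$ from $x$ after each visit to such a state. Each piece has expected length at most $H$ and multiplies the discount by at most $1-e$. So $R_{j-1}(x)\le2\Delta H/e$.

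It follows that $\eta R_{j-1}(x)\le\Delta/(eH)\le R_j(x)$, which contradicts (4). ∎

Start with a recurrent class $D_n\subseteq Z$ of $P_n$. From each even level descend by Proposition 5. From each odd level $j>1$ descend to any recurrent class of $P_{j-1}$ inside $D_j$. This gives
$$e(D_n)>e(D_{n-1})\ge e(D_{n-2})>\dots\ge e(D_2)>e(D_1),$$
with $r$ strict inequalities. So $\gamma$ takes at least $r+1$ values. ∎

### D. Proof of Theorem 4

Call a step *bad* if its reward is $w_B$ and *good* if its reward is $w_G$. For a stationary policy $\pi$ on extended states, let $p_\pi(z)$ be the probability from $z$ of finitely many bad steps and infinitely many good ones. From the initial state $z_0$, this event implies $\phi$.

Conversely, take a stationary policy on the Rabin product that attains $\Pr_{\max}(\phi)$. In each of its accepting recurrent classes, always select one fixed pair that accepts the class. This shows that $\max_\pi p_\pi(z_0)=\Pr_{\max}(\phi)$.

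Let $U(z)=\operatorname{clip}(\max_\alpha T(z,\alpha))$, where $T$ solves (1). For a stationary $\pi$, let $\bar U_\pi$ be the unique solution of
$$\bar U_\pi=\operatorname{clip}(W_\pi+\gamma P_\pi \bar U_\pi).$$
The right side is a monotone contraction. It maps $U$ to a function at most $U$, with equality if $\pi$ is greedy. Thus $\bar U_\pi\le U$ for all $\pi$, with equality for greedy $\pi$. There are finitely many stationary policies, so it suffices to prove that $\bar U_\pi\to p_\pi$ as $\varepsilon\to0$ for each fixed $\pi$.

Since $P_\pi\bar U_\pi$ takes values in $[0,1]$, we have $|\bar U_\pi-P_\pi\bar U_\pi|\le\varepsilon+\varepsilon^3$. Every limit point $h$ of $\bar U_\pi$ therefore satisfies $h=P_\pi h$. Such a function is constant on each recurrent class and is determined by these constants.

Let $C$ be a recurrent class with stationary distribution $\mu$. Write $\bar U_\pi=W_\pi+\gamma P_\pi\bar U_\pi+\xi$. The correction $\xi(z)$ is positive only where $\bar U_\pi(z)=0$, and negative only where $\bar U_\pi(z)=1$. Averaging over $\mu$ gives
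$$\mu\cdot\xi=\varepsilon^3\,\mu\cdot\bar U_\pi-\mu\cdot W_\pi .$$

**Case 1: $C$ has a bad step.** For small $\varepsilon$ we have $\mu\cdot W_\pi<0$, so $\mu\cdot\xi>0$. Hence $\bar U_\pi$ vanishes somewhere on $C$, and $h=0$ on $C$.

**Case 2: $C$ has a good step and no bad step.** For small $\varepsilon$ we have $\mu\cdot W_\pi>\varepsilon^3$, so $\mu\cdot\xi<0$. Hence $\bar U_\pi$ equals $1$ somewhere on $C$, and $h=1$ on $C$.

**Case 3: $C$ has neither.** Then $\bar U_\pi=0$ on $C$, by uniqueness of the solution on the closed set $C$.

In every case $h=p_\pi$ on $C$. Since $p_\pi=P_\pi p_\pi$, we get $h=p_\pi$ everywhere. This proves the first claim.

For the second claim we use [21, Theorems 1 and 3]. An asynchronous stochastic approximation of a maximum norm contraction converges almost surely to its fixed point under two conditions:

- The noise has zero conditional mean and bounded conditional variance.
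- The step sizes of each entry have infinite sum and uniformly bounded sum of squares.

Algorithm 1 meets both conditions for (1), since its noise is bounded by $1$ and its step sizes are $1,\frac12,\frac13,\dots$. Once the table is close enough to the solution of (1), every action that is greedy for the table is also greedy for that solution. ∎
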